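# Drift-off in Runge–Kutta schemes of index reduced optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** An optimal control problem with a smooth index 1 differential–algebraic equation (DAE) turns into an ODE problem if the algebraic equation is differentiated and the derivative of the control becomes the new control. We ask what Runge–Kutta discretizations of this reduced problem converge to. We consider schemes with positive weights and mesh size $h$, a Baumgarte parameter $\gamma\ge0$, and a penalty of weight $\alpha\ge0$ on the control derivative. The answer depends on $\kappa=(1+\gamma)(h+\alpha/h)$.

If $\kappa\to0$, then for generic constraint functions the discrete optimal values near a local solution converge to the value of the problem *without the algebraic equation*. This holds for Heun's method, the classical fourth order method, all Gauss methods, and the Radau methods with at least three stages. The limit is wrong whenever the multiplier of the algebraic equation is nonzero.

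If $\kappa$ exceeds a constant and quadratic growth holds, the error in the value is $O(h+\alpha)$, provided that $h\gamma$ is small or the scheme damps stiff components. We also give conditions under which discrete local minimizers cannot converge to the solution, and an example in which four standard schemes have four different wrong limits.

**Keywords** Optimal control · Differential–algebraic equation · Index reduction · Drift-off · Baumgarte stabilization · Runge–Kutta schemes

**Mathematics Subject Classification** 49M25 · 49J15 · 34A09 · 65L06 · 65L80

## 1 Introduction

Index reduction makes DAEs accessible to ODE software. Its known drawback is drift-off: the algebraic equation becomes an invariant, which the integrator preserves only approximately. In the simulation of a smooth solution on a bounded interval, the drift is $O(h^p)$ for a method of order $p$ (cf. Hairer and Wanner [10]). It can be damped by the feedback term of Baumgarte [2], whose relation to the step size was studied by Ascher et al. [1]. In optimal control, however, the input of the integrator is chosen by an optimizer that may profit from the drift.

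Error estimates for Runge–Kutta discretizations of coercive ODE problems are due to Hager [9] and Dontchev et al. [7], and general order conditions to Bonnans and Laurent-Varin [3]. For index 1 DAEs, Martens and Gerdts [15] treat the implicit Euler scheme. Martens [14] obtains orders two and three by imposing the algebraic equation at all stages. He also writes down the index reduced system, notes that it contains the derivative of the control, and warns of drift-off, but he does not analyze its discretization. The ODE results do not apply to it, since the new control enters linearly and coercivity with respect to it fails.

That optimizers exploit integration errors has been observed in computations. Harzer et al. [11] exhibit spurious minimizers on a fixed mesh and remove them by penalizing an error estimate. Sharma et al. [16] report that the drift of a quaternion norm changes the outcome of a trajectory optimization. We are not aware of a result that identifies the effect of drift on the limit $h\to0$, or the amount of stabilization needed to remove it.

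We consider the problem
$$
\text{Minimize }\varphi(x(1))\quad\text{subject to}\quad \dot x=f(x,y,u),\quad 0=g(x,y,u),\quad x(0)=x^0, \tag{OCP}
$$
where $x(t)\in\mathbb R^{n_x}$, $y(t)\in\mathbb R^{n_y}$, $u(t)\in\mathbb R^{n_u}$, and $g_y'$ is non-singular. We write $w=(y,u)$ and $\xi=(x,y,u)\in\mathbb R^n$. The index reduced system with Baumgarte parameter $\gamma\ge0$ is
$$
\dot x=f(\xi),\qquad \dot u=v,\qquad g'(\xi)\dot\xi=-\gamma g(\xi),\qquad x(0)=x^0,\quad g(\xi(0))=0 .
$$
It has the same Lipschitz continuous solutions as the DAE.

Let $A=(a_{jk})$ and $b=(b_j)$ define an $s$-stage scheme. **Throughout, $b_j>0$ and $\sum_jb_j=1$.** With $h=1/N$, $t_i=ih$, and $\alpha\ge0$, we obtain the problem
$$
\text{Minimize}\quad \varphi(x_N)+\alpha h\sum_{i=0}^{N-1}\sum_{j=1}^s b_j|v_i^j|^2 \tag{DROCP}
$$
subject to $x_0=x^0$, $g(\xi_0)=0$, and
$$
\xi_{i+1}=\xi_i+\sum_j b_j\Delta_i^j,\qquad \zeta_i^j=\xi_i+\sum_k a_{jk}\Delta_i^k, \tag{1}
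$$
$$
\Delta_i^j=h\big(f(\zeta_i^j),q_i^j,v_i^j\big),\qquad g'(\zeta_i^j)\Delta_i^j=-h\gamma\,g(\zeta_i^j). \tag{2}
$$
Here $q_i^j$ and $v_i^j$ approximate $\dot y$ and $\dot u$. The stage values are written as $\zeta_i^j=(z_i^j,w_i^j)=(z_i^j,y_i^j,u_i^j)$. The parameters $\gamma$ and $\alpha$ may depend on $h$.

Our question is which problem (DROCP) approximates. The mechanism behind the answer is simple. A short pulse in $u$ changes $g$ by an amount that depends on its height but, to leading order, not on $h$. As $h\to0$, arbitrarily many small pulses fit into any time interval, so the optimizer can steer $g$ while hardly changing $u$.

**Remark 1** The effect requires the level sets of $g(x,\cdot,\cdot)$ to be curved. In particular, $g$ must depend on $u$. It does not concern schemes that impose $g(\zeta_i^j)=0$, such as that of [14]. It resembles vibrational control of systems with quadratic terms in $\dot u$ (Bressan and Rampazzo [4]), but here these terms are created by the discretization.

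In Sect. 2 we describe the drift of a single step. Sect. 3 contains the assumptions and main results. In Sect. 4 we construct discrete trajectories with prescribed drift, and in Sect. 5 we prove the main results. Sect. 6 treats an example, and Sect. 7 concludes. A Taylor expansion is deferred to Appendix 1.

**Notation** We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$-norm, and $\Gamma,c>0$ for generic constants independent of $h,\gamma,\alpha$. We set $\mathbf 1=(1,\dots,1)^\top$, $c_j=\sum_ka_{jk}$, and
$$
\sigma:=h\gamma,\qquad d_i^j:=hv_i^j,\qquad e_i:=g(\xi_i),\qquad \kappa:=(1+\gamma)\Big(h+\frac\alpha h\Big).
$$
Note that $h+\sigma\le\kappa$. Matrices of size $s\times s$ act on the stage index. Feasible points of (DROCP) *converge to a curve* $\xi^*$ if $\max_i|\xi_i-\xi^*(t_i)|+\max_{i,j}|\Delta_i^j|\to0$.

## 2 Drift fields

Let $f,g$ be of class $C^\infty$ on an open set $\mathcal M\subset\mathbb R^n$ on which $g_y'$ is non-singular. Consider one step from $\xi$ with prescribed control increments $d=(d^1,\dots,d^s)$. All estimates in this section are uniform on compact subsets of $\mathcal M$.

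**Lemma 1** *For small $|d|+h+\sigma$, the stage equations have a unique small solution $\Delta$. It depends smoothly on $(\xi,d,h,\sigma)$, and $\Delta=O(|d|+h+\sigma)$. With $e=g(\xi)$, the step reads*
$$
x^+=x+hX,\qquad e^+=e+E,\qquad u^+=u+\sum_jb_jd^j, \tag{3}
$$
*where $X$ and $E$ are smooth in $(\xi,d,h,\sigma)$ and*
$$
X=f(\xi)+O(|d|+h+\sigma),\qquad E=O(\sigma+h^2+|d|^2). \tag{4}
$$
*These estimates may be differentiated with respect to $\xi$.*

*Proof* For $(d,h,\sigma)=0$ we have the solution $\Delta=0$. The Jacobian with respect to the $x$- and $y$-components of $\Delta$ is block triangular with diagonal blocks $I$ and $g_y'(\xi)$, so the implicit function theorem applies. We have $X=\sum_jb_jf(\zeta^j)$, and (2) gives $E=-\sigma\sum_jb_jg(\zeta^j)+O(|\Delta|^2)$. The last claim holds because the relevant Taylor coefficients vanish identically in $\xi$. □

We call $D(\xi,d):=E(\xi,d,0,0)$ the *frozen drift*. It depends only on $g$ and the scheme, and $E=D+O(h+\sigma)$. A function $V:\mathcal M\to\mathbb R^{n_y}$ is a *drift field* if, for some fixed $d$ and some integer $r\ge2$,
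$$
D(\xi,\varepsilon d)=\varepsilon^rV(\xi)+O(\varepsilon^{r+1})\qquad(\varepsilon\downarrow0). \tag{5}
$$
Drift fields are smooth, and their positive multiples are drift fields.

To compute them, we use the algebraic stability matrix $M=(m_{jk})$ of Burrage and Butcher [5] and a cubic form $\chi$ on $\mathbb R^s$:
$$
m_{jk}:=b_ja_{jk}+b_ka_{kj}-b_jb_k,\qquad \chi(\delta):=(b^\top\delta)^3-3\sum_jb_j\delta_j(A\delta)_j^2 .
$$
For $a\in\mathbb R^{n_u}$ let $Ta:=(0,-(g_y')^{-1}g_u'a,\,a)$, and set
$$
B(\xi,d):=\sum_{j,k}m_{jk}\,g''(\xi)(Td^j,Td^k).
$$
The next lemma, proved in Appendix 1, is a version of the classical expansion of the error in an invariant (cf. Cooper [6], Iserles and Zanna [12]).

**Lemma 2** *For every $d$, the function $-\frac12B(\cdot,d)$ is a drift field. If $M\delta=0$, then $\frac16\chi(\delta)\,g'''(Ta,Ta,Ta)$ is a drift field for every $a$.*

We call the scheme *two-sided* if $M$ is indefinite, or if $M\delta=0$ and $\chi(\delta)\ne0$ for some $\delta$. In the first case, choosing $d^j=\delta_ja$ shows that both $\pm g''(Ta,Ta)$ are drift fields. In the second case, both $\pm g'''(Ta,Ta,Ta)$ are drift fields.

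**Lemma 3** *Let $p$ be the order of the quadrature rule $(b_j,c_j)$. Suppose that an integer $m\geq1$ satisfies $2m\le p<3m$ and $\sum_ka_{jk}c_k^{l-1}=c_j^l/l$ for all $j$ and $1\le l\le m$. Then the scheme is two-sided.*

*Proof* We may assume that $M$ is semidefinite. For $\pi\in\operatorname{span}\{t,\dots,t^m\}$ set $\delta_j=\pi'(c_j)$. Then $(A\delta)_j=\pi(c_j)$ and $b^\top\delta=\pi(1)$. Since $2m\le p$,
$$
\delta^\top M\delta=\sum_jb_j(\pi^2)'(c_j)-\pi(1)^2=0 ,
$$
and hence $M\delta=0$. Moreover, $\chi(\delta)$ is the quadrature error for $(\pi^3)'$. By polarization, the cubes $\pi^3$ span $t^3,\dots,t^{3m}$. These include $t^{p+1}$, whose derivative is not integrated exactly. Thus $\chi(\delta)\neq0$ for some $\pi$. □

The lemma covers Heun's method ($m=1$), Lobatto IIIC, and Radau IA with $s\ge3$ (both with $m=s-1$). It also covers every collocation method with positive weights and order $p\notin\{1,3\}$, with $m=\lfloor p/2\rfloor$. These include all Gauss methods and Radau IIA with $s\ge3$. The classical fourth order method is two-sided because $m_{11}m_{22}-m_{12}^2=\frac1{324}-\frac1{81}<0$.

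## 3 Assumptions and main theorems

The following two assumptions hold for the rest of the paper.

(*Smoothness*) (OCP) has a Lipschitz continuous local solution $\hat\xi=(\hat x,\hat w)=(\hat x,\hat y,\hat u)$ with values in $\mathcal M$, and $f,g,\varphi$ are of class $C^\infty$.

(*Index 1*) The matrix $g_y'$ is non-singular on $\mathcal M$.

The next two are used only where stated.

(*Spanning*) For every $\xi\in\mathcal M$, every neighborhood of $\xi$, and every $\eta\in\mathbb R^{n_y}\setminus\{0\}$, there are a point $\xi'$ in that neighborhood and a drift field $V$ such that $x'=x$, $g(\xi')=g(\xi)$, and $\eta^\top V(\xi')>0$.

(*Growth*) There is $c_0>0$ such that $\varphi(x(1))\ge\varphi(\hat x(1))+c_0\|u-\hat u\|_2^2$ for all feasible points of (OCP) in an $L_\infty$-neighborhood of $\hat\xi$.

The multipliers $\lambda,\mu$ are the unique solution of
$$
\dot\lambda=-f_x'^\top\lambda-g_x'^\top\mu,\qquad 0=f_y'^\top\lambda+g_y'^\top\mu,\qquad\lambda(1)=\nabla\varphi(\hat x(1)) \tag{6}
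$$
along $\hat\xi$. We put $\nu(t):=\int_t^1\mu(t')\,dt'$.

**Remark 2** (i) Adding time as a component of $x$ does not change the problem and makes $\hat x$ injective. After shrinking $\mathcal M$, we may therefore use $(x,e,u)$ with $e=g(\xi)$ as coordinates on $\mathcal M$. If $F(x,e,u)$ denotes $f$ in these coordinates, then (6) gives $\dot\lambda=-F_x'^\top\lambda$ and $\mu=-F_e'^\top\lambda$.

(ii) Growth follows from the coercivity assumption of [14]. Indeed, coercivity says that the second derivative of $u\mapsto\varphi(x(1))$ at $\hat u$ is $L_2$-coercive, and as a form on $L_2$ this derivative is Lipschitz continuous in $u\in L_\infty$.

(iii) Let $g=y-\psi(x,u)$ and let $M$ be indefinite. By Lemma 2, spanning holds unless some $\eta^\top\psi(x,\cdot)$ with $\eta\neq0$ is affine on an open set.

Spanning is the typical case, even with one control and many algebraic equations.

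**Proposition 1** *Let the scheme be two-sided and $n_u\ge1$. Among all $g\in C^\infty(\mathcal M,\mathbb R^{n_y})$ with non-singular $g_y'$, spanning holds on a residual set in the Whitney topology.*

To exclude effects far from $\hat\xi$, we call a feasible point of (DROCP) *$\rho$-admissible* if
$$
|w_i^j-\hat w(t_i)|\le\rho,\qquad|\Delta_i^j|\le\rho\qquad\text{for all }i,j .
$$
Let $J_h(\rho)$ be the minimal cost of such points. We compare it with $\hat J:=\varphi(\hat x(1))$ and with
$$
J_{\rm free}(\rho):=\inf\{\varphi(x(1)):\ \dot x=f(x,w),\ x(0)=x^0,\ \|w-\hat w\|_\infty\le\rho\}.
$$
In the last problem the algebraic equation is absent and $y$ is a free control.

Divide $[t_i,t_{i+1}]$ into consecutive intervals of lengths $hb_1,\dots,hb_s$, and let $w_h=(y_h,u_h)$ equal $w_i^j$ on the $j$-th of them. Let $R(z)=1+zb^\top(I-zA)^{-1}\mathbf 1$ be the stability function. We call the scheme *damping* if $A$ and all $I+\sigma A$, $\sigma\ge0$, are non-singular and $|R(-\sigma)|<1$ for $0<\sigma\le\infty$. The Radau IA, Radau IIA, and Lobatto IIIC methods are damping (cf. [10]).

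**Theorem 1** *There is $\rho_0>0$ such that the following holds for every $\rho\in(0,\rho_0]$.*

*(i) If spanning holds, then*
$$
J_h(\rho)\to J_{\rm free}(\rho)\qquad\text{as }\kappa\to0 .
$$
*Moreover, $J_{\rm free}(\rho)<\hat J$ if $\mu\not\equiv0$.*

*(ii) If growth holds, there are $\kappa_0,\sigma_0>0$ with the following property. Let $\kappa\ge\kappa_0$, let $h$ be sufficiently small, and suppose that the scheme is damping or that $h\gamma\le\sigma_0$. Then $J_h(\rho)$ is attained, and every minimizer satisfies*
$$
|J_h(\rho)-\hat J|+\|u_h-\hat u\|_2^2\le\Gamma(h+\alpha).
$$

Under spanning, growth, and $\mu\not\equiv0$, the two parts determine the order of the required stabilization. Without Baumgarte term, $\alpha=o(h)$ fails and $\alpha=\kappa_0h$ succeeds. Without penalty, $\gamma=o(1/h)$ fails and, for damping schemes, $\gamma=\kappa_0/h$ succeeds. In particular, no fixed Baumgarte parameter is sufficient by itself.

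A wrong value can also occur without spanning. The next result applies, for instance, to the Euler schemes and the two-stage Radau schemes.

**Theorem 2** *Let $\gamma=\alpha=0$. Suppose that $\nu(t)^\top V(\hat\xi(t))>0$ for some drift field $V$ and some $t$. Then $\limsup_{h\to0}J_h(\rho)<\hat J$ for every $\rho>0$. In particular, this holds unless*
$$
\nu(t)^\top B(\hat\xi(t),d)\ge0\qquad\text{for all }t\in[0,1]\text{ and all }d. \tag{7}
$$

One might still hope that a local solver started at $\hat\xi$ finds an accurate local minimizer. Such minimizers need not exist.

**Theorem 3** *Let $\alpha=0$, and suppose that local minimizers of (DROCP) converge to $\hat\xi$ along a sequence $h\to0$.*

*(i) If $\gamma=0$ and $h^2\sum_{i,j}|v_i^j|^2\to0$, for example if the $v_i^j$ are bounded, then (7) holds.*

*(ii) If $h\gamma\to0$, $M$ is indefinite, and the vectors $g''(\hat\xi(t))(Ta,Ta)$, $a\in\mathbb R^{n_u}$, span $\mathbb R^{n_y}$ for every $t$, then $\mu\equiv0$.*

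## 4 Trajectories with prescribed drift

In this section $\kappa\to0$ and $\tau:=\kappa^{1/4}$, so that $h+\sigma\le\tau^4$. We work in the coordinates $(x,e,u)$. Let $u^*$ be Lipschitz continuous and extended as a constant beyond $t=1$.

A *plain step* is a step with $d_i^j=u^*(t_{i+1})-u^*(t_i)$ for all $j$. By (4), it changes $e$ by $O(\sigma+h^2)$. Larger changes are produced by blocks of steps. For a drift field $V$ and $\omega\in\mathbb R^{n_u}$, write $V^\omega(x,e,u):=V(x,e,u+\omega)$.

**Lemma 4** *Let $\mathcal K\subset\mathcal M$ be compact and let $|\omega|$ be less than its distance to the boundary of $\mathcal M$. From every $\xi_i\in\mathcal K$ with $u_i=u^*(t_i)$ there is a block of $L$ steps, of duration $Lh=O(\tau^2)$, such that*
$$
u_{i+L}=u^*(t_{i+L}),\qquad e_{i+L}=e_i+\tau V^\omega(\xi_i)+o(\tau).
$$
*At the grid points of the block, $x$ and $e$ vary by $O(\tau)$ and $|u-u_i|\le|\omega|+o(1)$. The increments $\Delta$ and the sum of all $|d|^2$ over the block are $o(1)$. All estimates are uniform in $i$ and $\xi_i$.*

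*Proof* Let $\ell=\lceil\tau^{-2}\rceil$ and $L=2\ell+1$. First take $\ell$ steps with all $d^j=\omega/\ell$. Then take one step with control increments $\tau^{1/r}d$, where $d$ and $r$ are as in (5). Finally, take $\ell$ steps whose $d^j$ all equal one vector of size $O(1/\ell)$, chosen so that $u_{i+L}=u^*(t_{i+L})$.

By (4), the first and third phases change $x$ and $e$ by
$$
O\big(\ell(h+\sigma+\ell^{-2})\big)=O(\tau^2).
$$
The middle step therefore starts within $O(\tau^2)$ of $(x_i,e_i,u_i+\omega)$. By (5), it changes $e$ by $\tau V^\omega(\xi_i)+O(\tau^{1+1/r})$. The sum of all $|d|^2$ is $O(1/\ell+\tau^{2/r})$, and the remaining claims follow from Lemma 1. □

A block that extends beyond $t=1$ is cut off there.

**Lemma 5** *Let $\xi^*=(x^*,e^*,u^*):[0,1]\to\mathcal M$ be Lipschitz continuous with $\dot x^*=f(\xi^*)$, $x^*(0)=x^0$, and $e^*(0)=0$. Assume one of the following:*

*(a) spanning holds;*

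*(b) $\gamma=\alpha=0$ and $\dot e^*=a(t)V(\xi^*)$ for a drift field $V$ and a bounded measurable function $a\ge0$.*

*Then, as $\kappa\to0$, there are feasible points of (DROCP) that converge to $\xi^*$ and whose penalty term tends to zero.*

*Proof* Let $\mathcal K\subset\mathcal M$ be a compact neighborhood of the curve, and start from $\xi_0=\xi^*(0)$. The estimates below hold as long as the discrete trajectory stays in $\mathcal K$. By induction, they also show that it does so.

(a) Fix a small $\epsilon>0$. By spanning and compactness, there are finitely many fields $V^\omega$ with $|\omega|\le\epsilon$ and a constant $c>0$ with the following property: for all $\xi\in\mathcal K$ and $\eta\in\mathbb R^{n_y}$, one of them satisfies
$$
\eta^\top V^\omega(\xi)\le-c|\eta|. \tag{8}
$$
Let $C\ge c$ bound these fields on $\mathcal K$, and set $K=C^2/c$.

We use a feedback of extremal shift type (cf. [13]). Put $\eta_i=e_i-e^*(t_i)$. If $|\eta_i|\le K\tau$, take a plain step. Otherwise, take a block whose field satisfies (8) for $(\xi_i,\eta_i)$. In the latter case
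$$
|\eta_i+\tau V^\omega(\xi_i)|^2\le|\eta_i|^2-2c\tau|\eta_i|+C^2\tau^2\le\big(|\eta_i|-c\tau/2\big)^2 .
$$
Since $e^*$ changes by $O(\tau^2)$ during a block, each complete block decreases $|\eta|$ by at least $c\tau/4$ for small $\tau$. A plain step increases $|\eta|$ by at most $O(h+\sigma)$. Hence $\eta_i=O(\tau)$ at all grid points.

The total increase of $|\eta|$ in plain steps is $O(1+\gamma)$, so there are $O((1+\gamma)/\tau)$ blocks. Plain steps contribute $O(h)$ to $\sum|d_i^j|^2$. The penalty term is therefore
$$
\frac\alpha h\sum_{i,j}b_j|d_i^j|^2=O\Big(\frac{\alpha(1+\gamma)}{h\tau}\Big)=O(\tau^3).
$$

We also have $|u_i-u^*(t_i)|\le\epsilon+o(1)$ and $x_{i+1}=x_i+hf(\xi_i)+o(h)$. Gronwall's lemma gives $|\xi_i-\xi^*(t_i)|\le\Gamma\epsilon+o(1)$, with $\Gamma$ independent of $\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly proves the claim.

(b) Take $\omega=0$. For $l=1,2,\dots$, start a block at the first grid point $t_{i_l}$ with $\int_0^{t_{i_l}}a\ge l\tau$, if there is one, and take plain steps otherwise. Since $a$ is bounded and blocks last $O(\tau^2)$, they do not overlap. Their number is $O(1/\tau)$. All plain steps together change $e$ by $O(h)$. Thus, uniformly in $i$,
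$$
e_i=\tau\sum_{i_l<i}V(\xi_{i_l})+o(1),\qquad e^*(t_i)=\tau\sum_{i_l<i}V(\xi^*(t_{i_l}))+o(1).
$$
The second formula follows by integration by parts, because $V(\xi^*(\cdot))$ is Lipschitz continuous and $\tau\,\#\{l:t_{i_l}<t\}=\int_0^ta+O(\tau)$. The errors $\epsilon_i=|\xi_i-\xi^*(t_i)|$ therefore satisfy
$$
\epsilon_i\le o(1)+\Gamma h\sum_{m<i}\epsilon_m+\Gamma\tau\sum_{i_l<i}\epsilon_{i_l}.
$$
The weights on the right have a bounded sum, so Gronwall's lemma gives $\max_i\epsilon_i\to0$. □

## 5 Proof of the main theorems

*Proof of Proposition 1* Fix $a\ne0$. For $m=2$ or $m=3$, depending only on the scheme, both $\pm V$ with $V=g^{(m)}(Ta,\dots,Ta)$ are drift fields. Let $\partial$ denote differentiation along the vector field $Ta$, whose flow preserves $x$ and $g$. If spanning fails at $(\xi,\eta)$, then $\eta^\top V$ vanishes along this flow near $\xi$. Hence the matrix $(V,\partial V,\dots,\partial^KV)(\xi)$ has rank less than $n_y$ for every $K$.

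Now $\partial^kV$ equals $g^{(m+k)}(Ta,\dots,Ta)$ plus a function of derivatives of $g$ of lower order, and $Ta\neq0$. The map from the $(m+K)$-jet of $g$ to this matrix is therefore a submersion. The matrices of rank less than $n_y$ form a finite union of submanifolds of codimension at least $K+2-n_y$. We choose $K$ so that this number exceeds $n$.

By Thom's transversality theorem [8], the maps whose jet extension is transverse to a given submanifold of the jet space form a residual set. In codimension greater than $n$, transversality means that the submanifold is not met. □

For Theorem 1 we compare discrete and continuous trajectories. Put $G_i:=(g(\zeta_i^j))_{j=1}^s$.

**Lemma 6** *For small $\rho$ and $h$, every $\rho$-admissible point satisfies $|\xi_i-\hat\xi(t_i)|\le\Gamma(\rho+h)$. If $\dot x^{\rm f}=f(x^{\rm f},w_h)$ and $\dot x^{\rm c}=F(x^{\rm c},0,u_h)$, both with initial value $x^0$, then*
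$$
|x_N-x^{\rm f}(1)|\le\Gamma h,\qquad |x_N-x^{\rm c}(1)|\le\Gamma h+\Gamma h\sum_i|G_i| .
$$

*Proof* Admissibility gives $|\zeta_i^j-\xi_i|\le\Gamma\rho$ and the bound for $w_i$. As long as $x_i$ is near $\hat x(t_i)$, the stages lie in a fixed compact subset of $\mathcal M$. Then $z_i^j=x_i+O(h)$, and
$$
x_{i+1}-x_i=h\sum_jb_jf(x_i,w_i^j)+O(h^2)=h\sum_jb_jF(x_i,0,u_i^j)+O(h^2+h|G_i|).
$$
The first expression equals $hf(x_i,\hat w(t_i))+O(h\rho+h^2)$, so the bound for $x_i$ follows by induction and Gronwall's lemma. By the definition of $w_h$, the grid values of $x^{\rm f}$ and $x^{\rm c}$ satisfy the first and second recursion, respectively, with remainder $O(h^2)$. Gronwall's lemma yields the other two estimates. □

*Proof of Theorem 1 (i)* For an admissible point, $\|w_h-\hat w\|_\infty\le\rho+\Gamma h$. Changing $w_h$ by $O(h)$ and using Lemma 6 gives $J_h(\rho)\ge J_{\rm free}(\rho)-\Gamma h$.

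Conversely, the Lipschitz functions $w^*$ with $w^*(0)=\hat w(0)$ and $\|w^*-\hat w\|_\infty<\rho$ are $L_1$-dense among the controls of the free problem. For small $\rho$ their trajectories lie in $\mathcal M$. By Lemma 5 (a), each such trajectory is a limit of feasible points with vanishing penalty, and these points are eventually $\rho$-admissible. Hence $\limsup J_h(\rho)\le J_{\rm free}(\rho)$.

Finally, $J_{\rm free}(\rho)\le\hat J$. If equality holds, then $\hat w$ solves the free problem. Its adjoint $\lambda^0$ satisfies $\dot\lambda^0=-f_x'^\top\lambda^0$, $f_w'^\top\lambda^0=0$, and $\lambda^0(1)=\nabla\varphi(\hat x(1))$. Thus $(\lambda^0,0)$ solves (6), and $\mu\equiv0$ by uniqueness. □

*Proof of Theorem 1 (ii)* Let $\vartheta=\sigma/(1+\sigma)$. Since $R(-\sigma)=1-\sigma+O(\sigma^2)$, there is $\sigma_0\in(0,1]$ such that
$$
\|(I+\sigma A)^{-1}\|\le\frac\Gamma{1+\sigma},\qquad|R(-\sigma)|\le1-c\vartheta \tag{9}
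$$
for $\sigma\le\sigma_0$. For a damping scheme, (9) holds for all $\sigma\ge0$ by compactness of $[\sigma_0,\infty]$. For an admissible point we set
$$
S_i=\sum_j|\Delta_i^j|^2,\qquad S=\sum_iS_i,\qquad Q=\sum_{i,j}b_j|d_i^j|^2 .
$$
The penalty term equals $\alpha Q/h$. The constants below do not depend on $\rho\le\rho_0$.

*Step 1: Bound for the drift.* Taylor expansion and (2) give
$$
G_i=\mathbf 1e_i-\sigma AG_i+O(S_i),\qquad e_{i+1}=e_i-\sigma b^\top G_i+O(S_i).
$$
By (9),
$$
|G_i|\le\Gamma\,\frac{|e_i|+S_i}{1+\sigma},\qquad|e_{i+1}|\le(1-c\vartheta)|e_i|+\Gamma S_i . \tag{10}
$$
Since $e_0=0$, it follows that
$$
h\sum_i|e_i|\le\Gamma\min\Big\{1,\frac h\vartheta\Big\}S\le\Gamma\,\frac{1+\sigma}{1+\gamma}\,S .
$$
Together with $h/(1+\sigma)\le1/(1+\gamma)$, this gives $h\sum_i|G_i|\le\Gamma S/(1+\gamma)$.

Solving (2) for $hq_i^j$ yields $S\le\Gamma(Q+h+\sigma^2\sum_i|G_i|^2)$. Equation (2) and admissibility also give $\sigma|G_i|\le\Gamma\rho$, so that
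$$
\sigma^2\sum_i|G_i|^2\le\Gamma\rho\,\gamma h\sum_i|G_i|\le\Gamma\rho S .
$$
For small $\rho_0$ this term can be absorbed, and we obtain
$$
h\sum_i|G_i|\le\Gamma\,\frac{Q+h}{1+\gamma}. \tag{11}
$$

*Step 2: Cost of oscillations.* We claim that, for $\kappa\ge4$,
$$
\frac{c_0}2\|u_h-\hat u\|_2^2+\frac\alpha hQ\ge\frac{c\,\kappa}{1+\gamma}\,Q-\Gamma h. \tag{12}
$$
If $\sigma\le\sigma_0$, this follows from $(1+\gamma)\alpha/h=\kappa-h-\sigma\ge\kappa/2$.

For a damping scheme, put $\theta_i=u_i-\hat u(t_i)$ and $\Theta_i=(u_i^j-\hat u(t_i))_j$. By (1),
$$
d_i=A^{-1}(\Theta_i-\mathbf 1\theta_i),\qquad\theta_{i+1}=R(\infty)\theta_i+b^\top A^{-1}\Theta_i+O(h).
$$
Since $|R(\infty)|<1$ and $\theta_0$ is bounded, Young's convolution inequality gives $Q\le\Gamma(1+\sum_i|\Theta_i|^2)$. The weights are positive, so $hQ\le\Gamma(h+\|u_h-\hat u\|_2^2)$. This proves (12), because $\kappa/(1+\gamma)=h+\alpha/h$.

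*Step 3: Lower bound.* Growth, Lemma 6, (11), and (12) yield
$$
\varphi(x_N)+\frac\alpha hQ\ \ge\ \hat J+\frac{c_0}2\|u_h-\hat u\|_2^2+\frac{c\kappa-\Gamma}{1+\gamma}\,Q-\Gamma h . \tag{13}
$$
We choose $\kappa_0\ge4$ so that the coefficient of $Q$ is non-negative for $\kappa\geq\kappa_0$.

*Step 4: Upper bound.* Start from $\hat\xi(0)$ and take $d_i^j=\hat u(t_{i+1})-\hat u(t_i)$. As $\sigma$ need not be small, we solve the stage equations directly. The second equation in (2) can be written as
$$
(I+\sigma A)\big(g'(\xi_i)\Delta_i^j\big)_j=-\sigma\mathbf 1e_i+(1+\sigma)\,\mathcal R(\Delta_i),
$$
where $\mathcal R(\Delta)=O(|\Delta|^2)$ and $\mathcal R'(\Delta)=O(|\Delta|)$ uniformly in $\sigma$. Multiply by $(I+\sigma A)^{-1}$, insert $hf(\zeta_i^j)$ for the $x$-components, and solve for the $y$-components. By (9), for small $h+|e_i|$ the resulting fixed point map for the $x$- and $y$-components is a contraction on a ball of radius $\Gamma(h+\vartheta|e_i|)$.

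For its fixed point, (10) gives
$$
|e_{i+1}|\le(1-c\vartheta)|e_i|+\Gamma\big(h^2+\vartheta^2|e_i|^2\big)\le|e_i|+\Gamma h^2
$$
as long as $|e_i|$ is small. By induction and Gronwall's lemma, $e_i$, $\Delta_i^j$, and $\xi_i-\hat\xi(t_i)$ are $O(h)$. This point is admissible for small $h$, and its cost is at most $\hat J+\Gamma(h+\alpha)$.

The admissible set is thus non-empty, and it is compact by Lemma 6. Hence the minimum is attained, and (13) completes the proof. □

*Proof of Theorem 2* Choose an interval $I$ on which $\nu^\top V(\hat\xi)>0$. For small $\theta>0$, let $\xi^*$ have the control $u^*=\hat u$ and solve
$$
\dot x^*=F(x^*,e^*,\hat u),\qquad\dot e^*=\theta\,1_I(t)V(\xi^*),\qquad x^*(0)=x^0,\quad e^*(0)=0.
$$
Remark 2 (i) and integration by parts give
$$
\varphi(x^*(1))-\hat J=-\int_0^1\mu^\top e^*\,dt+O(\theta^2)=-\theta\int_I\nu^\top V(\hat\xi)\,dt+O(\theta^2).
$$
Fix $\theta$ so small that this is negative and $\xi^*$ is within distance less than $\rho$ of $\hat\xi$. Lemma 5 (b) proves the first claim, and Lemma 2 then gives the second. □

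*Proof of Theorem 3* For small $h$ the steps of the minimizers are those of Lemma 1. With $\xi_0$ fixed, $(d_i)_i$ is therefore an unconstrained local minimizer of $\varphi(x_N)$, where the states are generated by (3). Define $\lambda_N=\nabla\varphi(x_N)$, $\nu_N=0$, and
$$
\begin{aligned}
\lambda_i&=\lambda_{i+1}+hX_x'^\top\lambda_{i+1}-E_x'^\top\nu_{i+1},\\
\nu_i&=\nu_{i+1}-hX_e'^\top\lambda_{i+1}+E_e'^\top\nu_{i+1},
\end{aligned} \tag{14}
$$
with derivatives evaluated at step $i$. Thus $(\lambda_i,-\nu_i)$ is the gradient of the cost with respect to $(x_i,e_i)$. By Lemma 1, the matrices $E_x'$, $E_e'$, $X_x'-F_x'$, and $X_e'-F_e'$ tend to zero uniformly, where $F$ is evaluated along $\hat\xi$.

Let $L=n+1$. Fix $m$ with $L\le m\le N$ and a unit vector $d$. We vary only the steps $i=m-L,\dots,m-1$, by $\delta d_i=\theta_id$. The condition $\delta\xi_m=0$ on the linearized state consists of $n$ linear equations for $n+1$ numbers $\theta_i$. Hence it has a solution with $\sum_i\theta_i^2=1$.

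For this variation, $\delta\xi_i$ is bounded in the window and vanishes outside it. The recursion for $u$ is linear, so the second order necessary condition reads
$$
\sum_{i=m-L}^{m-1}\big(h\lambda_{i+1}^\top X''-\nu_{i+1}^\top E''\big)(\delta\xi_i,\delta d_i)^2\ge0 .
$$
By Lemmas 1 and 2,
$$
E''(\delta\xi_i,\delta d_i)^2=-\theta_i^2B(\hat\xi(t_m),d)+o(1).
$$
By (14), the multipliers in the window differ from $(\lambda_m,\nu_m)$ by at most $o(1)|\nu_m|+\Gamma h|\lambda_m|$. Consequently, uniformly in $m$ and $|d|=1$,
$$
\nu_m^\top B(\hat\xi(t_m),d)\ge-o(1)|\nu_m|-\Gamma h|\lambda_m| . \tag{15}
$$

(i) By (4), the sum of $|E_x'|+|E_e'|$ over all steps tends to zero. Hence (14) and Remark 2 (i) show that $(\lambda_i,\nu_i)$ converges uniformly to $(\lambda,\nu)$. Passing to the limit in (15) gives (7).

(ii) By the assumptions and compactness, there is $c>0$ such that for each $m$ some unit vector $d$ satisfies $\nu_m^\top B(\hat\xi(t_m),d)\le-c|\nu_m|$. Then (15) implies $|\nu_m|\le\Gamma h|\lambda_m|$ for $m\ge L$.

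For $i\ge L$, the terms in (14) containing $E$ are thus $o(h)|\lambda_{i+1}|$. It follows again that $(\lambda_i,\nu_i)$ converges uniformly to $(\lambda,\nu)$ for these $i$. Since $\nu_i=O(h)$, we obtain $\nu\equiv0$ and hence $\mu\equiv0$. □

## 6 Example

Let $0<\beta<1/64$ and $r(t)=1+\beta(3t-2)$. Consider
$$
\text{Minimize }x_2(1)\quad\text{subject to}\quad\dot x_1=1,\quad\dot x_2=(y-r(x_1))^2+u^2,\quad0=\tfrac12(y^2+u^2-1),
$$
with $x(0)=0$ and $\mathcal M=\{y>0\}$. On the circle,
$$
\dot x_2=(1-r)^2+2r(1-y)\ge(1-r)^2+ru^2.
$$
Hence $\hat w=(1,0)$ is the solution, $\hat J=\beta^2$, and growth holds.

We find $\mu=2(r-1)$ and $\nu(t)=\beta(1-t)(3t-1)$. Since $\nu$ changes sign and $g''(Ta,Ta)=|Ta|^2$, condition (7) fails for every scheme with $M\ne0$. Table 1 gives the exact limits for four schemes. The first two are those tested in [14].

**Table 1** Limits of the discrete optimal values for $\gamma=\alpha=0$ and $\rho=1/2$

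| Scheme | Restriction on the radius $\lvert w\rvert$ in the limit | $\lim J_h(\rho)/\hat J$ |
|---|---|---|
| Heun | at least 1, non-decreasing | $8/9$ |
| Radau IA, $s=2$ | at most 1, non-increasing | $3/4$ |
| Implicit midpoint | at most 1 | $1/9$ |
| Classical fourth order | none | $0$ |

To verify the table, let $\Delta_i^j$ now denote only the $w$-part of the increments. The discrete cost is $h\sum_{i,j}b_j|w_i^j-(r(t_i+c_jh),0)|^2$. By (2) we have $\langle w_i^j,\Delta_i^j\rangle=0$, and therefore
$$
|w_{i+1}|^2-|w_i|^2=-\sum_{j,k}m_{jk}\langle\Delta_i^j,\Delta_i^k\rangle. \tag{16}
$$

*Heun and Radau IA.* The right-hand side of (16) equals $\frac14|\Delta_i^1-\Delta_i^2|^2$ and $-\frac1{16}|\Delta_i^1-\Delta_i^2|^2$, respectively. Thus $|w_i|$ is monotone, and $\sum_i|\Delta_i^1-\Delta_i^2|^2\le\Gamma$ for admissible points. Subtracting the two stage equations gives
$$
(c_2-c_1)|\Delta_i^1|^2=O(|\Delta_i^1-\Delta_i^2|),
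$$
so that $h\sum_{i,j}|\Delta_i^j|^2=O(h^{1/2})$. The cost is therefore at least $h\sum_i(|w_i|-r(t_i))^2-o(1)$.

For Heun's method, $|w_i|\ge1$ yields the asymptotic lower bound $\int_0^{2/3}(1-r)^2dt=8\beta^2/9$. It is attained by Lemma 5 (b) with $w^*=(\max\{1,r\},0)$.

For Radau IA, the sequences $|w_i|$ and $r(t_i)$ are oppositely ordered, so their covariance is non-positive. The asymptotic lower bound is then the variance $3\beta^2/4$ of $r$. It is approached by Lemma 5 (b) with $u^*=0$ and $y^*$ decreasing quickly from $1$ to the mean value $1-\beta/2$ of $r$.

*Implicit midpoint rule.* The feasible sequences $(w_i)$ are exactly those on the unit circle, and the stage values are midpoints of chords. Thus $|w_i^1|\le1$, which gives the asymptotic lower bound $\int_{2/3}^1(r-1)^2dt=\beta^2/9$. It is attained by
$$
w_i=(\cos\phi_i,(-1)^i\sin\phi_i),\qquad\phi_i=\arccos\min\{1,r(t_i)\}.
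$$
These points are admissible, since their increments are at most $4\sqrt\beta+o(1)<1/2$. So even exact preservation of the constraint at all grid points does not ensure the correct limit.

*Classical method.* The cost is non-negative, and spanning holds. Apply Lemma 5 (a) with $w^*=(r,0)$ outside a short initial interval.

## 7 Conclusions

We showed that drift-off in index reduced optimal control problems need not vanish under mesh refinement. For two-sided schemes and generic constraints, the optimizer gains full control of the algebraic residual as $\kappa\to0$, whatever the order of the scheme. Under the assumptions of Theorem 1 (ii), a sufficiently large $\kappa$ together with $\alpha\to0$ restores convergence. This gives a precise reason to keep the algebraic equation in the discrete problem, as recommended in [14].

The threshold is sharp up to a constant factor, but we do not claim that the rate in Theorem 1 (ii) is optimal. It remains open which order the stabilized schemes attain for $\gamma=\kappa_0/h$, and how the threshold changes for DAEs of higher index.

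## Appendix 1: Taylor expansions

We prove Lemma 2. Let $h=\sigma=0$ and $\bar\Delta=\sum_jb_j\Delta^j$. Since $g'(\zeta^j)\Delta^j=0$, we have $\Delta^j=Td^j+O(|d|^2)$ and
$$
D(\xi,d)=g(\xi+\bar\Delta)-g(\xi)-\sum_jb_jg'(\zeta^j)\Delta^j .
$$
Expanding at $\xi$ gives
$$
\begin{aligned}
D(\xi,d)={}&-\frac12\sum_{j,k}m_{jk}\,g''(\Delta^j,\Delta^k)+\frac16g'''(\bar\Delta,\bar\Delta,\bar\Delta)\\
&-\frac12\sum_jb_j\,g'''(\zeta^j-\xi,\zeta^j-\xi,\Delta^j)+O(|d|^4).
\end{aligned}
$$
In particular, $D(\xi,\varepsilon d)=-\frac12\varepsilon^2B(\xi,d)+O(\varepsilon^3)$.

Now let $d^j=\varepsilon\delta_ja$ with $M\delta=0$, and write $\Delta^j=\varepsilon\delta_jTa+P^j$ with $P^j=O(\varepsilon^2)$. The first sum reduces to $\sum_{j,k}m_{jk}g''(P^j,P^k)=O(\varepsilon^4)$. Moreover,
$$
\bar\Delta=\varepsilon(b^\top\delta)Ta+O(\varepsilon^2),\qquad\zeta^j-\xi=\varepsilon(A\delta)_jTa+O(\varepsilon^2).
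$$
Hence $D=\frac16\varepsilon^3\chi(\delta)\,g'''(Ta,Ta,Ta)+O(\varepsilon^4)$. □
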